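# One Arc, Two Directions: Undecidability of Similarity Networks with Two Features of Unrestricted Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A similarity network assembles a diagnostic model from local knowledge maps (Bayesian networks) for pairs of hypotheses. Heckerman's polynomial-time test of consistency requires that the arcs of all the maps follow one ordering. We show that the smallest departure from this requirement makes consistency undecidable. Two features and strictly positive distributions suffice, provided the features may have any finite number of instances.

When zero probabilities are allowed, the same phenomenon occurs for ordinary conditional independence. No algorithm finds the independencies implied by two knowledge maps whose orderings differ only by an exchange of the last two variables. This holds even if all other variables are binary and only those two are of unrestricted size.

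For any number of knowledge maps with a common ordering, and variables of unrestricted size, we give a complete and decidable criterion that does not require positivity.

## 1 Introduction

An expert who compares two diseases may prefer to assess a feature $y$ given a feature $x$. For another pair of diseases, the same expert may prefer to assess $x$ given $y$. The theory of similarity networks (Heckerman, 1991) forbids this change of direction: the graph union of the local knowledge maps must have no directed cycle. Under this constraint, and for strictly positive distributions, a polynomial-time algorithm determines whether the expert's assertions are consistent.

The constraint looks like a convenience, because Bayes' theorem reverses any arc. We show that no test of consistency, however slow, survives its removal.

### 1.1 A Problem with the Direction of Arcs

Each hypothesis gives a joint distribution of $x$ and $y$, which we call a *table*. Bayes' theorem relates four parts of a table: the *prior* $p(x)$, the *likelihood* $p(y|x)$, the *prediction* $p(y)$, and the *posterior* $p(x|y)$. A three-node local knowledge map can assert that two hypotheses share any one of these parts. (In machine learning, a shared likelihood is called covariate shift, and a shared posterior is called label shift.)

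Such assertions interact. Consider four strictly positive tables. Suppose that 1 and 2 share a likelihood, and that 3 and 4 share a posterior. Suppose also that 1 and 3 share both a prior and a prediction, as do 2 and 4. Then the priors of 1 and 2 are stationary for the same strictly positive Markov chain, so they are equal. We ask whether an algorithm can find all consequences of this kind.

Throughout, every variable has finitely many instances, but their number is not fixed unless we say so. We obtain three results.

1. **Strictly positive similarity networks (Theorem 4.1).** With two features, and an arc between them that may point either way, consistency is undecidable. So is the question of whether the network forces $x$ to be independent of the hypothesis.
2. **Two knowledge maps (Theorem 5.1).** With zero probabilities allowed, the independencies implied by two knowledge maps are undecidable, even when the two orderings differ only in their last two variables. All the other variables may be required to be binary.
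3. **The boundary (Theorems 6.1 and 6.2).** Implication from knowledge maps is decidable when they have a common ordering and the sizes of the variables are unrestricted. Both problems are decidable when all variables but one have prescribed instances.

### 1.2 Historical Background and Contributions

Geiger and Heckerman (1991, 1993) removed the ordering constraint for the purpose of inference. They begin with assessed local maps that come from a distribution, and reverse arcs. Our question is the earlier one of whether such a distribution exists. Matzkevich and Abramson (1993) and del Sagrado and Moral (2003) studied the combination of knowledge maps through the graphoid axioms.

For a single knowledge map, d-separation finds every implied independency (Verma and Pearl, 1988; Geiger and Pearl, 1988). General implication is decidable when all instance sets are fixed (Niepert, 2009). Li (2022) proved it undecidable when one variable is constrained to be binary. Li (2023) and Kühne and Yashfe (2022) proved it undecidable without that constraint.

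The closest result is that of Li (2024), who proved undecidability for two knowledge maps. That theorem does not limit the disagreement between the two orderings, or the number of variables of unrestricted size. Theorem 5.1 reduces the former to one adjacent exchange and the latter to two. Section 6 shows that neither quantity can be lowered. Theorem 4.1 concerns assertions made for subsets of hypotheses, and needs only three variables and no zero probabilities.

The proofs do not use the earlier undecidability theorems for independence. They begin with the infinite Post correspondence problem, and borrow several ideas:

- The encoding of words by stochastic matrices, with a tensor product to square a difference, comes from work on probabilistic automata (Bertoni et al., 1977; Blondel and Canterini, 2003). Dube (1993) used a related encoding for fractals.
- Our channel gadget expresses the comparison of experiments of Blackwell (1953).
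- Our rectangle gadget uses cross-product ratios, familiar from the compatibility of conditionals (Arnold and Press, 1989).
- The constructions on the Boolean cube are probabilistic forms of the chase (Maier et al., 1979).

### 1.3 Overview

Section 2 gives definitions. Section 3 reduces Post's problem to a system of constraints on real functions. Sections 4 and 5 express that system with positive tables and with ordinary knowledge maps, respectively. Section 6 treats the decidable cases. Two longer proofs appear in the appendix.

## 2 Definitions

A *knowledge map* is a directed acyclic graph whose nodes are variables. A distribution *satisfies* the map if each variable, given its parents, is independent of its other predecessors in an ordering consistent with the arcs. An arc is *superfluous* for the distribution if its head is independent of its tail, given the other parents of the head.

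**Definition 2.1** A *similarity network* is a connected graph on the instances, or *hypotheses*, of a variable $h$. Each edge $\{u,v\}$ carries a knowledge map on $h$ and the features, in which $h$ has no parents. A distribution *satisfies* the network if, for each edge, it satisfies the map when conditioned on $h\in\{u,v\}$. The network is *consistent* if some strictly positive distribution satisfies it with no superfluous arc in any map.

This is Heckerman's minimal comprehensive network, with the constraint of an acyclic union deleted. We use only two features, and only the following maps. Each map is connected, so our networks are also ordinary networks in the sense of his Definition 3.6.

| Local knowledge map | The two hypotheses share |
|---|---|
| $h\to y\leftarrow x$ | the prior |
| $h\to x\to y$ | the likelihood |
| $h\to x\leftarrow y$ | the prediction |
| $h\to y\to x$ | the posterior |

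Let $A$ and $B$ be the instance sets of $x$ and $y$. When tables contain zeros, they *share a likelihood* if $p(y|x=a)$ agrees for every $a$ that is possible in both. Shared posteriors are defined in the same way.

**Definition 2.2** A *table system* is a finite set $H$ of hypotheses with four equivalence relations, one for each of the four parts of a table. A *model* assigns a table on a common finite set $A\times B$ to each hypothesis, so that related hypotheses share the corresponding part.

A *stochastic matrix* has nonnegative rows that sum to 1. It acts on a function as $Kf$, and on a distribution as $\alpha K$. Products and inequalities of functions are pointwise.

## 3 Averaging Systems: Preliminary Results

An *instance* of the infinite Post problem is a list $(u_1,v_1),\dots,(u_k,v_k)$, $k\ge2$, of pairs of nonempty words over $\{1,2\}$. It is *solvable* if $u_{i_1}u_{i_2}\cdots=v_{i_1}v_{i_2}\cdots$ for some infinite sequence $\iota=i_1i_2\cdots$. Solvability is undecidable (Ruohonen, 1985; see Finkel, 2011, Theorem 3.2). We fix an instance for Sections 3 through 5, and every construction is computable from it.

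Let $s_\iota$ and $t_\iota$ be the numbers in $[0,1]$ whose base-4 digits are the two infinite words. Because the digits are 1 and 2, the words are equal if and only if $s_\iota=t_\iota$.

For maps $F_1,\dots,F_k$ and a word $w=i_1\cdots i_n$, we write $F_w=F_{i_1}\circ\dots\circ F_{i_n}$.

**Lemma 3.1** *There are nonnegative rational $16\times16$ matrices $N_i$ with column sums $15/16$, and nonnegative rational vectors $b$ and $\ell$, with the following property. Let $F_i(z)=N_iz+b$. For each $\iota$ there is a vector $\zeta_\iota$ such that, for every prefix $w$ of $\iota$,*

$$\|F_w(0)-\zeta_\iota\|_1\le(15/16)^{|w|},\qquad \ell\cdot\zeta_\iota=1+(s_\iota-t_\iota)^2 .$$

**Proof:** Prefixing a word $u$ to a base-4 expansion is an affine map $T_u$ from $[0,1]$ into $[1/4,3/4]$. Let $p(s)$ be the column vector $(1-s,s)$. Then $p(T_us)=S_up(s)$, where $S_u$ has columns $p(T_u0)$ and $p(T_u1)$. The matrix

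$$M_i=S_{u_i}\otimes S_{u_i}\otimes S_{v_i}\otimes S_{v_i}$$

has column sums 1 and entries at least $1/256$. Subtract $1/256$ from each entry to obtain $N_i$, and let every entry of $b$ be $1/256$. Then $F_i(z)=M_iz$ whenever the entries of $z$ sum to 1.

Put $\zeta_\iota=p(s_\iota)\otimes p(s_\iota)\otimes p(t_\iota)\otimes p(t_\iota)$. We have $F_i(\zeta_\iota)=\zeta_{i\iota}$, and $F_i$ contracts the 1-norm by the factor $15/16$. The bound follows.

Finally, index the coordinates by $e\in\{0,1\}^4$, and set $\ell_e=1+(e_1-e_3)(e_2-e_4)$. Under $\zeta_\iota$, the four bits are independent with means $s_\iota,s_\iota,t_\iota,t_\iota$. This gives the formula for $\ell\cdot\zeta_\iota$. □

**Definition 3.1** An *averaging system* is a finite list of constraints on real functions on a finite nonempty set $A$. There are three kinds:

- *Sum:* $U+V=W$.
- *Sign:* $U\ge0$.
- *Mean:* $(U'_1,\dots,U'_r)\sqsupseteq(U_1,\dots,U_r)$. That is, one stochastic matrix $K$ satisfies $e^{U'_j}\ge Ke^{U_j}$ for all $j$.

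A mean constraint holds *exactly* if equality holds for a strictly positive $K$. A solution is *strong* if $|A|\ge2$, every sign constraint holds strictly at every point, and every mean constraint holds exactly.

With auxiliary functions, sums express any homogeneous linear equation with rational coefficients. The following is therefore an averaging system. Its unknowns are the functions $\lambda$ and $\mu$, and the 16-tuples of functions $X,Y^1,\dots,Y^k$.

$$\mu\ge0,\qquad \ell\cdot X-\lambda-\mu\ge0,\tag{3.1}$$

$$N_iX+\lambda b-Y^i\ge0,\qquad (Y^i,\lambda,-\lambda,-\mu)\sqsupseteq(X,\lambda,-\lambda,-\mu),\qquad i=1,\dots,k.\tag{3.2}$$

**Lemma 3.2** *If the instance is solvable, then $\mu\equiv0$ in every solution of this system. If the instance is not solvable, then the system has a strong solution.*

**Proof** (solvable): For a word $w=i_1\cdots i_n$, let $N_w=N_{i_1}\cdots N_{i_n}$ and

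$$\Phi_w=\ell\cdot\big(N_wX+\lambda F_w(0)\big)-\lambda-\mu .$$

We claim that $\Phi_w\ge0$ for all $w$. For the empty word, this is Equation 3.1.

Suppose that $\Phi_w\ge0$, and let $K$ witness the $i$th mean constraint. By Jensen's inequality, $e^{U'}\ge Ke^U$ implies $U'\ge KU$. Also, $\Phi_w$ is a nonnegative combination of the functions $X,\lambda,-\lambda,-\mu$. Hence, replacing $X$ by $Y^i$ in $\Phi_w$ gives a function that is at least $K\Phi_w\ge0$. Replacing $Y^i$ by the larger $N_iX+\lambda b$ gives $\Phi_{wi}$. The claim follows.

Now let $w$ run through the prefixes of a solution $\iota$. Then $N_w\to0$ and $\ell\cdot F_w(0)\to1$, so $\Phi_w\to-\mu$. Thus $\mu\le0$, and so $\mu\equiv0$.

**Proof** (not solvable): By compactness, there is an $\eta>0$ such that $(s_\iota-t_\iota)^2\ge2\eta$ for all $\iota$. Let $G_i(z)=F_i(z)-\delta\mathbf 1$, where $\delta>0$. Take $A$ to be the set of index words of length $n$, and put

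$$X(w)=G_w(0),\qquad\lambda\equiv1,\qquad\mu\equiv\eta .$$

We have $\|G_w(0)-F_w(0)\|_1\le256\delta$. By Lemma 3.1, Equation 3.1 holds strictly for small $\delta$ and all large $n$. Fix such a $\delta$.

Let $w^i$ consist of the first $n$ letters of $iw$. Then

$$\|G_i(X(w))-X(w^i)\|_1\le(15/16)^n\|b-\delta\mathbf 1\|_1,$$

which is less than $\delta$ for large $n$. Consequently, $F_i(X(w))>X(w^i)$ in every coordinate.

Choose a strictly positive stochastic $K_i$ close to the matrix of the map $w\mapsto w^i$, and put $Y^i=\log K_ie^X$. If $K_i$ is close enough, then $Y^i<N_iX+b$. Because $K_i$ fixes constant functions, the mean constraints hold exactly. □

## 4 Consistency: Strictly Positive Similarity Networks

We pass from functions to tables through an intermediate language.

**Definition 4.1** A *prior system* has names for strictly positive distributions on $A$, names for positive scalars, and a finite list of conditions of two kinds:

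- (R) $\alpha_{01}\alpha_{10}=c\,\alpha_{00}\alpha_{11}$.
- (C) $(\alpha_1,\dots,\alpha_r)\to(\alpha'_1,\dots,\alpha'_r)$. That is, one strictly positive stochastic matrix $N$ satisfies $\alpha'_j=\alpha_jN$ for all $j$.

**Lemma 4.1** *From a prior system, we can compute a table system whose hypotheses are labeled by the distribution names, with two properties. The priors in any strictly positive model solve the prior system, for suitable scalars. Every solution with $|A|\ge2$ arises in this way.*

**Proof:** Hypotheses with the same label share a prior. Create one hypothesis for each name, called its *anchor*. Then add new hypotheses for each condition, as follows.

For (C), the *channel gadget* has hypotheses $q_j$ and $q'_j$, labeled $\alpha_j$ and $\alpha'_j$. All the $q_j$ share a likelihood, and all the $q'_j$ share a posterior. For each $j$, $q_j$ and $q'_j$ share a prediction.

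For (R), the *rectangle gadget* has hypotheses $q_{ij}$, labeled $\alpha_{ij}$, for $i,j\in\{0,1\}$. The pair $q_{0j},q_{1j}$ shares a likelihood, and the pair $q_{i0},q_{i1}$ shares a posterior. Across all rectangles that use the scalar name $c$, the hypotheses in position $ij$ share a prediction, denoted $\beta_{ij}$.

Consider a strictly positive model. In a channel gadget with likelihood $L$ and posterior $L'$, we have $\alpha'_j=\alpha_jLL'$. In a rectangle,

$$\frac{\alpha_{01}\alpha_{10}}{\alpha_{00}\alpha_{11}}(a)=\frac{q_{01}q_{10}}{q_{00}q_{11}}(a,b)=\frac{\beta_{01}\beta_{10}}{\beta_{00}\beta_{11}}(b).$$

The left side does not depend on $b$, and the right side does not depend on $a$. Both are therefore constant. The constant is the same for all rectangles that use $c$, and we take it as the value of $c$.

Conversely, consider a solution, and take $B=A$. Give each anchor any positive table with the required prior. For (C), let $L$ be a strictly positive stochastic matrix so near the identity that $L'=L^{-1}N$ is strictly positive. Use $L$ as the likelihood of the $q_j$, and $L'$ as the posterior of the $q'_j$.

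For (R), put $w=\alpha_{01}/\alpha_{00}$. The mean of $w$ is 1 under $\alpha_{00}$, and is $c$ under $\alpha_{10}$. Let $I\subset(0,\infty)$ be a closed bounded interval that contains all values of $w$, for all rectangles. Choose $g>0$ on $B$, with minimum below $I$ and maximum above $I$.

Take two strictly positive distributions on $B$ whose means of $g$ lie on opposite sides of $I$. Interpolating between them gives strictly positive distributions $\kappa_t$, for $t\in I$, that are affine in $t$ and satisfy $\sum_b\kappa_t(b)g(b)=t$. Define

$$q_{i0}(a,b)=\alpha_{i0}(a)\,\kappa_{w(a)}(b),\qquad q_{01}=q_{00}\,g,\qquad q_{11}=q_{10}\,g/c .$$

The priors of $q_{01}$ and $q_{11}$ are $\alpha_{00}w=\alpha_{01}$ and $\alpha_{10}w/c=\alpha_{11}$. The required likelihoods and posteriors agree. The four predictions are $\kappa_1$, $\kappa_c$, $g\kappa_1$, and $g\kappa_c/c$, which depend only on $c$. □

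**Lemma 4.2** *We can compute a prior system, with names $\rho$ and $\sigma$, such that $\sigma=\rho$ in every solution if and only if the instance is solvable.*

**Proof:** We translate the system of Lemma 3.2 in three steps.

*Step 1: signs.* Replace each constraint $U\ge0$ by

$$Z+\bar Z=0,\qquad (Z',\bar Z')\sqsupseteq(Z,\bar Z),\qquad Z'+\bar Z'=U,$$

with new functions. Require all mean constraints to hold exactly. Then $e^U=(Ke^Z)(Ke^{-Z})\ge1$ by the Cauchy–Schwarz inequality. Because $K$ is strictly positive, the inequality is strict unless $Z$ is constant.

Conversely, every $U>0$ has this form when $|A|\ge2$. Let $Z$ equal $z$ at one point and 0 elsewhere, and let row $a$ of $K$ give that point probability $\theta(a)$. The product is $1+\theta(1-\theta)(e^z+e^{-z}-2)$. For large $z$, a suitable $\theta(a)\in(0,1/2)$ makes it equal to $e^{U(a)}$.

*Step 2: products of scalars.* With six new distribution names, three (R) conditions say that

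$$\pi'_0/\pi_0=c\,\pi'_1/\pi_1,\qquad \pi'_1/\pi_1=c'\,\pi'_2/\pi_2,\qquad \pi'_0/\pi_0=c''\,\pi'_2/\pi_2 .$$

They force $cc'=c''$. Conversely, suppose that $cc'=c''$ and $|A|\ge2$. Choose $f>0$ whose range extends below and above $1,c,c''$. Choose strictly positive $\pi_0,\pi_1,\pi_2$ under which $f$ has these three means, and let $\pi'_j$ be proportional to $f\pi_j$. All three conditions hold. We may therefore use products of scalars freely.

*Step 3: sums and means.* Introduce a name $\rho$. Represent each function $U$ by a distribution $\rho_U$ and a scalar $c_U$, through $e^U=c_U\rho_U/\rho$. Every function has exactly one such representation. The sum $U+V=W$ is equivalent to

$$\rho_U\rho_V=d\,\rho\,\rho_W,\qquad c_Uc_Vd=c_W,$$

with a new scalar $d$. For an exact mean constraint, introduce names $\gamma,\gamma_j,d_j$, and write

$$\gamma\,\rho_{U_j}=d_j\,\rho\,\gamma_j,\qquad c_{U_j}d_j=c_{U'_j},\qquad(\gamma,\gamma_1,\dots,\gamma_r)\to(\rho,\rho_{U'_1},\dots,\rho_{U'_r}).$$

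The first two conditions say that $\gamma e^{U_j}=c_{U'_j}\gamma_j$. The third then says that $\gamma N=\rho$ and $(\gamma e^{U_j})N=\rho e^{U'_j}$. Hence $e^{U'_j}=Ke^{U_j}$ for the strictly positive stochastic matrix defined by

$$\rho(a)K(a,a')=\gamma(a')N(a',a).\tag{4.1}$$

Conversely, given $K$, take $\gamma=\rho K$, define $N$ by Equation 4.1, and put $\gamma_j=\gamma e^{U_j}/c_{U'_j}$. Each $\gamma_j$ sums to 1, because $\sum\gamma e^{U_j}=\sum\rho e^{U'_j}=c_{U'_j}$.

Finally, let $\sigma=\rho_Z$, where $Z$ is the function introduced in Step 1 for $\mu\ge0$. If the instance is solvable, then $\mu\equiv0$, so $Z$ is constant and $\sigma=\rho$. Otherwise, a strong solution gives a solution of the prior system with $Z$ nonconstant, so $\sigma\ne\rho$. □

The next lemma makes all the priors depend on this one equality.

**Lemma 4.3** *We can enlarge the system of Lemma 4.2 so that, if the instance is solvable, all named distributions are equal in every solution. If the instance is not solvable, some solution still has $\sigma\ne\rho$.*

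**Proof:** With new names, add

$$\sigma\sigma=c\,\rho\sigma',\qquad\tau\tau=c\,\rho\tau',\qquad\tau\tau'=c'\rho\tau''.$$

Also add $(\rho,\tau'')\to(\rho,\alpha)$ for every old distribution name $\alpha$.

The first two conditions give $\sum\sigma^2/\rho=c=\sum\tau^2/\rho$. If $\sigma=\rho$, then $c=1$, so $\sum(\tau-\rho)^2/\rho=0$. Hence $\sigma'=\tau=\tau'=\tau''=\rho$, and every $\alpha$ equals $\rho N=\rho$.

Now take an old solution with $\sigma\ne\rho$, so that $c=\sum\sigma^2/\rho>1$. Write $\pi_p=(1-p,p)$. Replace $A$ by $A\times\{0,1\}$, and each old distribution $\alpha$ by $\alpha\otimes\pi_\varepsilon$. All old conditions still hold. Put

$$\tau=\rho\otimes\pi_p,\qquad p=\varepsilon+\sqrt{(c-1)\varepsilon(1-\varepsilon)} .$$

Then $\sum\pi_p^2/\pi_\varepsilon=c$, so the three new (R) conditions can be satisfied. They give $\tau''=\rho\otimes\pi_r$, where

$$\frac r{1-r}=\frac{p^3(1-\varepsilon)^2}{(1-p)^3\varepsilon^2}.$$

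Thus $r\to1$ as $\varepsilon\to0$. For each old $\alpha$, solve

$$(1-\varepsilon)\nu_0+\varepsilon\nu_1=\rho,\qquad(1-r)\nu_0+r\nu_1=\alpha .$$

The vectors $\nu_0$ and $\nu_1$ sum to 1 and tend to $\rho$ and $\alpha$. They are therefore strictly positive for small $\varepsilon$. The matrix whose row $(a,j)$ is $\nu_j\otimes\pi_\varepsilon$ witnesses the new (C) condition for $\alpha$. □

**Theorem 4.1 (Undecidability, similarity networks)** *Consider similarity networks with two features $x$ and $y$, whose local maps have the four forms of Section 2. Allow the features to have any finite numbers of instances. Both of the following questions are undecidable:*

*a. Is $x$ independent of $h$ in every strictly positive distribution that satisfies the network?*

*b. Is the network consistent?*

**Proof** (a): Apply Lemma 4.1 to the system of Lemma 4.3. Join each gadget hypothesis to its anchor by an edge that carries the map for a shared prior. Join any two hypotheses related by likelihood, prediction, or posterior by an edge that carries the corresponding map.

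No pair receives two maps. The graph is connected, because each gadget is connected, and each anchor touches a gadget that also touches the anchor of $\rho$.

A strictly positive distribution satisfies the network exactly when its tables form a model. The feature $x$ is independent of $h$ exactly when all priors agree. By Lemmas 4.1 and 4.3, the answer to question a is yes if and only if the instance is solvable.

**Proof** (b): Attach two new hypotheses $s$ and $t$ to the anchors of $\rho$ and $\sigma$, respectively, by shared priors. Subdivide every edge with a new hypothesis, and copy its map to both halves. Then join $s$ and $t$ by the map $h\to x\to y$.

Suppose that this network is consistent. For strictly positive tables, all four kinds of sharing are transitive, so the original hypotheses form a model. The arc $h\to x$ on the edge $\{s,t\}$ is not superfluous, so $\rho\ne\sigma$. Hence the instance is not solvable.

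Conversely, take a model with $\rho\ne\sigma$. Give $s$ and $t$ these priors, with $y$ uniform and independent of $x$. Take the tensor product of every table with one fixed strictly positive $2\times2$ table whose variables are dependent. All sharing is preserved, and $x$ and $y$ are now dependent in every table.

For each subdividing hypothesis, keep the part that it must share with its neighbors. Choose the complementary part so that its table differs from both of theirs, and so that $x$ and $y$ remain dependent.

In each of the four maps, the arc from $h$ is superfluous only if the two tables are equal. The arc between the features is superfluous only if they are independent in both tables. Thus no arc is superfluous, and the network is consistent. □

**Corollary 4.1** *For the networks of Theorem 4.1, no computable function of the network bounds the numbers of instances needed to witness consistency. Also, the networks that imply the independence of $x$ and $h$ for strictly positive distributions are not recursively enumerable. Hence no sound, effective set of inference rules is complete for them.*

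**Proof:** For fixed instance sets, both questions are sentences about real numbers, and are decidable (Tarski, 1951). A computable bound would therefore decide consistency. Likewise, we can enumerate the networks for which the implication fails, so an enumeration of the others would decide question a. □

## 5 Implication: Two Knowledge Maps

An ordinary knowledge map cannot name individual hypotheses. We shall imitate the names with deterministic variables, and so we must allow zeros. The rectangle gadget is then no longer sound. We replace it by a gadget that expresses an inequality.

**Definition 5.1** A *mass system* constrains nonnegative functions on a finite set by conditions of two kinds:

- (P) $uv\le wz$.
- (M) $(w_1,\dots,w_r)\ge(u_1,\dots,u_r)N$, for some stochastic matrix $N$.

It also contains one *marked* inequality $\rho\le m$, between two distinct unknowns.

**Lemma 5.1** *We can compute a mass system with the following property. If the instance is solvable, then $m=\rho$ in every solution. Otherwise, there is a strictly positive solution with $\rho<m$.*

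**Proof:** For each mean constraint in the system of Lemma 3.2, add functions $\Gamma$ and $V_j$, with sum constraints $\Gamma+U_j=V_j$.

Introduce an unknown $\rho$, and an unknown $u$ for each function $U$. We intend that $u=\rho e^U$. With new unknowns $\bar u$ and $\hat u$, impose $\rho\rho\le u\bar u$ and $uu\le\rho\hat u$. These conditions force $u$ and $\rho$ to have the same support $A_0$. On $A_0$, define $U=\log(u/\rho)$.

Translate $U+V=W$ as the two inequalities that give $uv=\rho w$. Translate $U\ge0$ as $\rho\rho\le\rho u$. Translate a mean constraint as

$$(\rho,u'_1,\dots,u'_r)\ge(\gamma,v_1,\dots,v_r)N,\qquad\gamma\ge\rho N',$$

where $\gamma$ is the unknown for $\Gamma$. Then $\sum\gamma\ge\sum\rho\ge\sum\gamma N=\sum\gamma$, so $\rho=\gamma N$. Equation 4.1 therefore defines a stochastic $K$ on $A_0$, and $e^{U'_j}\ge Ke^{U_j}$.

Let $m$ be the unknown for $\mu$, and mark $\rho\le m$. If the instance is solvable, then Lemma 3.2 gives $m=\rho$ on $A_0$, and both vanish elsewhere.

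Otherwise, take a strong solution, and put $\rho\equiv1$. For each mean constraint, use $\gamma=\rho K$, $N'=K$, and the $N$ of Equation 4.1. Take $\bar u=1/u$ and $\hat u=u^2$. Every condition holds, and $m=e^\mu>\rho$. □

**Lemma 5.2** *We can compute a table system with two hypotheses $s\ne t$ such that:*

*a. The hypotheses $s$ and $t$ share a likelihood in every model, zeros allowed, if and only if the instance is solvable.*

*b. Some permutation $\pi$ of $H$ preserves all four relations and exchanges $s$ and $t$.*

**Proof:** See Appendix A.1.

**Lemma 5.3** *Given a table system with $|H|\ge3$ and property b of Lemma 5.2, we can compute a set of variables $R$, a subset $D\subseteq R$, and two knowledge maps on $R\cup\{x,y\}$. The maps are consistent with the orderings $(R,x,y)$ and $(R,y,x)$, respectively, for one ordering of $R$. They imply*

$$y\perp R\setminus D\ \mid\ D\cup\{x\}\tag{5.1}$$

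*if and only if $s$ and $t$ share a likelihood in every model. The equivalence holds whether or not the variables in $R$ are required to be binary.*

**Proof:** See Appendix A.2.

Together, Lemmas 5.2 and 5.3 prove the second result.

**Theorem 5.1 (Undecidability, two knowledge maps)** *It is undecidable whether two knowledge maps imply a given conditional independence, over all distributions on finite instance sets, zeros allowed. This remains true when the maps are consistent with orderings that differ only by an exchange of the last two variables. It remains true when, in addition, all variables but those two are required to be binary.*

## 6 Decidable Cases

We first remove the exchange. The *meet* of equivalence relations is their intersection, and their *join* is the equivalence relation that they generate. The empty meet relates all points. For a relation on a Boolean cube, its *merge* unites the classes of the corners $\mathbf 0$ and $\mathbf 1$.

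Consider knowledge maps on variables $1,\dots,n$, in which every arc points from a lower number to a higher one. Fix disjoint sets of variables $X,Y,Z$. We define relations $\approx_v$ on $\{0,1\}^n$, for $v=1,\dots,n$ in turn:

1. For each map, form the meet of $\approx_w$ over the parents $w$ of $v$. Let $J_v$ be the join of these meets.
2. Let $\approx_v$ be the meet of $J_v$ with agreement in coordinate $v$.
3. If $v\in Z$, replace $\approx_v$ by its merge.

**Theorem 6.1 (Completeness, common ordering)** *The maps imply $X\perp Y\mid Z$, over all distributions on finite instance sets, if and only if some $z\in\{0,1\}^n$ satisfies*

$$z\approx_v\mathbf 0\ \text{ for all }v\in X\cup Z,\qquad z\approx_v\mathbf 1\ \text{ for all }v\in Y .$$

*In particular, implication is decidable in exponential time.*

**Proof** (only if): Choose a point $z$ of the cube uniformly at random, and let variable $v$ be its $\approx_v$-class. By induction, variable $v$ depends only on $z_1,\dots,z_v$.

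Variable $v$ is a function of the $J_v$-class of $z$ and the bit $z_v$. The class is determined by the parents of $v$ in any one map, and the bit is independent of the predecessors of $v$. This distribution therefore satisfies every map.

The corners $\mathbf 0$ and $\mathbf 1$ give the same values to $Z$. If $X\perp Y\mid Z$ holds, then some point gives $X\cup Z$ their values at $\mathbf 0$, and gives $Y$ its values at $\mathbf 1$. That point is the required $z$.

**Proof** (if): Let $p$ satisfy the maps. Generate the variables in order from independent uniform numbers $\xi_1,\dots,\xi_n$ in $(0,1)$. For variable $v$, apply to $\xi_v$ the quantile function of its conditional distribution given its predecessors.

Let $\xi'$ be an independent copy of $\xi$. For $z$ in the cube, let $\xi^z$ use $\xi'_v$ where $z_v=1$, and $\xi_v$ elsewhere.

Suppose that $\xi$ and $\xi'$ give the same values to $Z$. We claim that, whenever $z\approx_vz'$, the inputs $\xi^z$ and $\xi^{z'}$ give the same value to $v$. By induction, the conditional distribution of $v$ is constant on the classes of each meet in step 1, and hence on the classes of $J_v$. Step 2 makes the uniform number agree as well. Step 3 unites two classes on which the value is the same. The claim follows.

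Take $z$ as in the theorem, and let $\bar z$ be its complement. Complementation preserves each $\approx_v$, so $\bar z\approx_v\mathbf 1\approx_v\mathbf 0$ for $v\in Z$. The map $(\xi,\xi')\mapsto(\xi^z,\xi^{\bar z})$ preserves measure.

If $\xi$ gives $(X,Z)=(a,c)$ and $\xi'$ gives $(Y,Z)=(b,c)$, then $\xi^z$ gives $(X,Y,Z)=(a,b,c)$ and $\xi^{\bar z}$ gives $Z=c$. Therefore,

$$p(a,c)\,p(b,c)\le p(a,b,c)\,p(c).$$

Both sides sum over $a$ and $b$ to $p(c)^2$, so equality holds throughout. □

Next, we reduce the number of unrestricted variables from two to one.

**Theorem 6.2** *Suppose that $h$, and every other variable except $x$, has a prescribed finite set of instances. Consider a finite list of assertions of conditional independence and dependence, each possibly conditioned on a set of hypotheses. It is decidable whether the list holds in some distribution, and whether it holds in some strictly positive distribution.*

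**Proof:** Let the variables other than $x$ have $n$ joint instances, and let the list contain $d$ dependence assertions. Regard each slice $p(x=a,\cdot)$ as a vector in $\mathbb R^n$.

Multiply the slices by nonnegative weights, in a way that preserves their sum. Each equation of an independence assertion either involves only this sum, or is homogeneous in a single slice, with coefficients determined by the sum. Thus a true equation remains true. A false equation remains false, provided that its slice, if it has one, keeps a positive weight.

Keep at most $d$ slices that witness the dependencies, with weight 1. By Carathéodory's theorem for cones, the sum of the other slices is a nonnegative combination of at most $n$ of them. Discard the instances of weight 0. Strict positivity is preserved, and $x$ has at most $n+d$ instances. Tarski's procedure decides each of the finitely many remaining cases. □

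## 7 Conclusions and Future Work

A common ordering of the variables marks a boundary of decidability. With such an ordering, we can find every independency that a collection of knowledge maps implies, even in the presence of zeros. After one adjacent exchange, we cannot. For strictly positive similarity networks, one arc used in both directions rules out both a test of consistency and an algorithm that tells whether the global knowledge map needs the arc $h\to x$.

These negative results require two variables of unrestricted size, and Theorem 5.1 also uses zero probabilities. If the expert fixes the instances of even one of the two features, Theorem 6.2 supplies an algorithm. We have not determined the complexity of that case.

## A Proof of Lemmas

### A.1 Proof of Lemma 5.2

We use the mass system of Lemma 5.1. As before, hypotheses are labeled by names, and hypotheses with the same label share a prior.

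**The Jensen gadget.** The gadget $J(\alpha,\alpha';\gamma,\gamma')$ has four new hypotheses $q,q',r,r'$, with these four labels in order. They are related as follows:

- The pair $q,q'$ shares a likelihood.
- The pairs $q,r$ and $q',r'$ each share a posterior.
- The pair $q,r'$ shares a prediction $\beta$, and the pair $q',r$ shares a prediction $\beta'$.

In any model, fix $a$ with $\alpha(a)\alpha'(a)>0$. Let $L$ be the common distribution of $y$ given $a$ under $q$ and $q'$. On the support of $L$, both predictions are positive. Put $g=\beta'/\beta$ there. On that support,

$$r(a,b)=\alpha(a)L(b)g(b),\qquad r'(a,b)=\alpha'(a)L(b)/g(b).$$

By the Cauchy–Schwarz inequality,

$$\gamma(a)\gamma'(a)\ \ge\ \alpha(a)\alpha'(a)\Big(\sum Lg\Big)\Big(\sum L/g\Big)\ \ge\ \alpha(a)\alpha'(a).$$

If equality holds, then row $a$ of $r$ and of $r'$ has no mass outside the support of $L$, and $g$ is constant on that support. Both rows are then proportional to $L$. We conclude that

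$$\gamma\gamma'\ge\alpha\alpha'\text{ everywhere; and if }\gamma\gamma'=\alpha\alpha'\text{ everywhere, then }r\text{ and }r'\text{ share a likelihood.}\tag{A.1}$$

**The table system.** Give each unknown $u$ two names $u^1$ and $u^2$, called its *rails*. A model determines the function $u=\sqrt{u^1u^2}$. A *copy* of $u$ is a new name $\gamma$, together with a gadget $J(u^1,u^2;\gamma,\gamma)$. By Equation A.1, $\gamma\ge u$. We translate the conditions as follows:

- For $uv\le wz$, take new copies $\gamma$ of $u$ and $\delta$ of $v$. Add $J(\gamma,\delta;w^i,z^i)$ for $i=1,2$.
- For (M), take new copies $\gamma_j^1$ and $\gamma_j^2$ of each $u_j$. Add one channel gadget, as in Lemma 4.1, from the tuple of all $\gamma_j^i$ to the tuple of all $w_j^i$.
- For the marked inequality, add $J(\rho^1,\rho^2;m^1,m^2)$. Let $s$ and $t$ be its hypotheses $r$ and $r'$.

A Jensen gadget is unchanged when its primed and unprimed parts are exchanged. Hence exchanging the superscripts 1 and 2 induces a permutation of $H$ that preserves the four relations and exchanges $s$ and $t$. This proves part b.

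**Solvable instances.** Consider any model. For (P), we have $w^iz^i\ge\gamma\delta\ge uv$ for both $i$, so $wz\ge uv$.

In a channel gadget, the likelihoods agree wherever two of them are defined, so they extend to one stochastic matrix $L$. The posteriors extend to a matrix $L'$ in the same way. Thus $w_j^i=\gamma_j^iLL'\ge u_jLL'$ for both $i$, which gives (M).

The marked inequality holds by Equation A.1. Lemma 5.1 now gives $m=\rho$, and Equation A.1 shows that $s$ and $t$ share a likelihood.

**Unsolvable instances.** Take a strictly positive solution on a set $A_0$, with $\rho<m$. We build unnormalized tables. Their rows are the points of $A_0$, together with some *spare* rows.

Each name has a *target* mass in each row. On $A_0$, the target is the value of the unknown of which the name is a rail or copy. Entries and targets that we do not specify are 0.

For each gadget and each $a\in A_0$, create a new column $b$. In a channel gadget, write $u$ for the target of the label of $q_j$, and put

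$$q_j(a,b)=u(a),\qquad q'_j(a',b)=u(a)N(a,a')\quad(a'\in A_0).$$

In a Jensen gadget, let $\alpha,\alpha',\gamma,\gamma'$ denote the four targets at $a$, so that $\gamma\gamma'\ge\alpha\alpha'$. Put $g=\alpha'/\gamma'$, and choose $M>\max(\alpha,\gamma')$. Create two spare rows $o$ and $o'$, and fill column $b$ as follows:

| | $q$ | $r$ | $q'$ | $r'$ |
|---|---|---|---|---|
| row $a$ | $\alpha$ | $g\alpha$ | $\alpha'$ | $\gamma'$ |
| row $o$ | $M-\alpha$ | $g(M-\alpha)$ | 0 | 0 |
| row $o'$ | 0 | 0 | $g(M-\gamma')$ | $M-\gamma'$ |
| column sum | $M$ | $gM$ | $gM$ | $M$ |

Note that $g\alpha\le\gamma$. Use the two nonzero entries in row $o$ as the targets of the labels of $q$ and $r$. Use those in row $o'$ as the targets of the labels of $q'$ and $r'$. In each case, the two labels are different names.

Give each name one further spare row of its own. Choose its target there so that the targets of every name have the same total $C$.

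No row sum now exceeds its target. Create one *extra* column for each prediction class. In each table, put the shortfall of every row into the extra column of that table's class. Then divide all tables by $C$. We check the four relations.

*Priors.* Every row sum equals its target divided by $C$.

*Predictions.* Within a prediction class, the sums of the ordinary columns agree by construction. The sums of the extra column then agree, because the totals agree.

*Posteriors.* Within a posterior class, the ordinary columns are proportional by construction. Different members of the class lie in different prediction classes, so no extra column is possible in two of them.

*Likelihoods.* The nontrivial classes are the pairs $\{q,q'\}$ and the sets $\{q_j\}$. In a row of $A_0$, the members of such a class have no shortfall, and put all their mass in the same column.

The labels in such a class are either the two rails of one unknown, or distinct copies. A spare row has a positive target for at most two names. If there are two, they are a rail and a copy, or they are $\rho^i$ and $m^i$. Thus no spare row is possible in two members of the class.

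We therefore have a model. In the marked gadget, at any $a\in A_0$, the table of $t$ has no shortfall. The table of $s$ has shortfall $m(a)-\rho(a)^2/m(a)>0$. Their likelihoods differ at $a$. □

### A.2 Proof of Lemma 5.3

Let $Q=\{0,1\}^{H\cup\{*\}}$. We build equivalence relations on $Q$ by meets, joins, and merges, starting from agreement in single coordinates. Write $[S]$ for agreement in all coordinates of $S$.

**The relations.** For a nonempty proper set $S$ of coordinates, let $\tau_S$ be the meet of $[S^c]$ with the merge of $[S]$. This relation allows us to complement $z$ on $S$ when $z$ is constant on $S$, and allows no other change. For distinct $u,v\in H$, define

$$S_{uv}=\big(\tau_{\{u,*\}}\vee\tau_{\{v,*\}}\big)\wedge[\{*\}].$$

Both moves in the join preserve $z_u+z_v-z_*$. On the coordinates $(u,v,*)$, they give the paths $100,111,010$ and $101,000,011$. Thus $S_{uv}$ allows exactly the exchange of coordinates $u$ and $v$.

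Let $e_u\in\{0,1\}^H$ be the indicator of $u$, and let $\bar e_u$ be its complement. Define

$$T=\big(\tau_H\vee\tau_{H\setminus\{s\}}\big)\wedge[H\setminus\{s\}].$$

On the coordinates in $H$, the only nontrivial moves of $T$ are $\mathbf 0\leftrightarrow e_s$ and $\mathbf 1\leftrightarrow\bar e_s$. Those of $\tau_{H\setminus\{t\}}$ are $\mathbf 0\leftrightarrow\bar e_t$ and $\mathbf 1\leftrightarrow e_t$.

For each of the four relations $\sim$ of the table system, let $E_\sim$ be the join of $\tau_{\{*\}}$, $T$, $\tau_{H\setminus\{t\}}$, and all $S_{uv}$ with $u\sim v$. Two facts follow.

(i) $E_\sim$ relates $\mathbf 0$ to $(e_s,0)$, and relates $\mathbf 1$ to $(e_t,0)$. It relates $(e_u,0)$ to $(e_v,0)$ whenever $u\sim v$.

(ii) Define $f:Q\to H$ from the coordinates in $H$. Send $e_u$ to $u$, $\bar e_u$ to $\pi(u)$, $\mathbf 1$ to $t$, and everything else to $s$. Then $zE_\sim z'$ implies $f(z)\sim f(z')$. Indeed, the first three generators preserve $f$. The generator $S_{uv}$ can change $f$ only between $u$ and $v$, or between $\pi(u)$ and $\pi(v)$.

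**The knowledge maps.** Let $R$ contain one variable $v$ for each relation $E_v$ formed above, with joins taken two at a time. Order the variables as the relations were formed, with the coordinates first. Assign parents as follows:

- A coordinate has no parents.
- A meet or a merge has its arguments as parents, in both maps.
- A join has its first argument as its parent in the first map, and its second argument as its parent in the second map.

Let $D$ contain the variables whose relations identify $\mathbf 0$ and $\mathbf 1$.

In the first map, the parent of $x$ is the variable for the prior relation. The parents of $y$ are $x$ and the variable for the likelihood relation. In the second map, the parent of $y$ is the variable for the prediction relation. The parents of $x$ are $y$ and the variable for the posterior relation.

**A model in which $s$ and $t$ differ refutes Equation 5.1.** Choose $z\in Q$ uniformly at random. Let each $v\in R$ be the $E_v$-class of $z$, and draw $(x,y)$ from the table of $f(z)$.

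The coordinates are independent. Every other variable of $R$ is a function of its parents in either map. By (ii), $x$ and $y$ also satisfy both maps. The corners $\mathbf 0$ and $\mathbf 1$ agree on $D$, and carry the tables of $s$ and $t$. These tables have different likelihoods, so Equation 5.1 fails.

**If $s$ and $t$ always share a likelihood, Equation 5.1 holds.** Take a distribution that satisfies both maps. Let $\omega$ and $\omega'$ be possible instances of $R$ that agree on $D$. We construct a map $\varphi$ from $Q$ to the possible instances of $R$, such that $\varphi(\mathbf 0)=\omega$, $\varphi(\mathbf 1)=\omega'$, and each component $\varphi_v$ is constant on the classes of $E_v$.

Proceed in order. For a coordinate $v$, use $\omega_v$ if $z_v=0$, and $\omega'_v$ if $z_v=1$. Both values are possible, because $v$ is independent of its predecessors.

For any other $v$, consider its conditional distribution given the values that $\varphi(z)$ assigns to its predecessors. This distribution is determined by the parents in the first map, and also by the parents in the second. For a meet or a join, it is therefore constant on the classes of $E_v$. For a merge, it is constant on the classes of the argument.

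Choose one possible value on each of these classes, using $\omega_v$ on the class of $\mathbf 0$ and $\omega'_v$ on the class of $\mathbf 1$. If those two classes coincide or are merged, then $v\in D$ and $\omega_v=\omega'_v$. The construction is thus complete.

Assign to each $u\in H$ the table $p(x,y\mid R=\varphi(e_u,0))$. By (i) and the choice of parents for $x$ and $y$, these tables form a model. Also by (i), the table at $\omega$ shares both its prior and its likelihood with that of $s$, so the two tables are equal. Likewise, the table at $\omega'$ equals that of $t$.

Hence the tables at $\omega$ and $\omega'$ share a likelihood. This holds for every pair that agrees on $D$, which is Equation 5.1.

**Binary variables.** Replace each variable $v\in R$ that is not a coordinate by a block of $|H|+1$ variables. Give each member of the block the parents of $v$, with blocks replacing variables in all parent sets and in $D$. The construction of $\varphi$ applies to each member, with the relation $E_v$. In the counterexample, let the block spell out the number of the $E_v$-class in binary. The equivalence then holds whether or not the variables of $R$ are required to be binary. □
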